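# The Minimum Early Decoding Time in Gaussian Broadcast Channels with Heterogeneous Blocklengths and Individual Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of one downlink often have different decoding deadlines. We consider a two-user Gaussian broadcast channel in which the strictly stronger user has blocklength $n_2=pn_1\le n_1$ and must decode the weaker user's message from its first $\tilde n\le n_2$ symbols. This is known as early decoding (ED). Each user has its own codebook and power constraint, and $p$ and the average system error probability are fixed. Earlier work gives sufficient values of $\tilde n$, with a positive correction of order $\sqrt{n_1}$. We determine the first two terms of the smallest $\tilde n$, with a matching converse, in two regimes where it is a fraction less than one of $n_2$. In the first, the stronger user backs off by $\delta\sqrt{n_1}$ nats, $\delta>0$, from its interference-free limit, and the weaker user's rate is below its maximum. In the second, a weighted sum of the log message sizes, with at least as much weight on the stronger user, backs off by $\delta\sqrt{n_1}$ nats from its maximum. In both regimes the second term is negative and equals an explicit constant times $\sqrt{\delta}\,n_1^{3/4}$. For the same weights we also find the largest weighted sum to within $\mathcal O(\sqrt{n_1})$ at every fixed ratio $\tilde n/n_1$. Its $\sqrt{n_1}$ coefficient is obtained exactly if $\tilde n=n_2$ or if ED costs no first-order rate, and is bounded on both sides otherwise.

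## I. Introduction

Low-latency services use short packets [1], so their performance depends on the finite blocklength corrections to capacity [2]. Second-order inner bounds are available for the Gaussian multiple access channel [3] and for the Gaussian broadcast channel (GBC) [4]. Tan recently proved matching converses at the corner points of the former [5] and along the curved boundary of the latter [6]. In these works all decisions are made at one common time.

With heterogeneous blocklengths, the stronger user may reach its deadline before the interfering codeword has ended. It can still cancel that codeword if it recognizes it from a prefix. The first-order idea appears in [7]. Lin, Lin, Chen, Mross and Jorswieck [8] analyzed this early decoding (ED) at finite blocklength. Under individual power constraints (IPC) and with i.i.d. Gaussian codebooks, their Theorem 1 states that, up to a power back-off,

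$$
\tilde n\ \ge\ \frac{\log M_1}{\mathsf C(g_2P_1)-\frac{g_2P_1}{2(1+g_2P_1)}}+c\sqrt{n_1},\qquad g_k:=\frac{h_k}{1+h_kP_2},\tag{1}
$$

symbols suffice, while the stronger user operates at its interference-free first-order rate. Here $h_k$, $P_k$ and $M_k$ are the gain, power and message size of user $k$, and $c>0$ for error probabilities below $1/2$. Mross, Lin and Jorswieck [9] introduced composite shell codes and improved the denominator in (1) to $\mathsf C(g_2P_1)$, again with a positive $\sqrt{n_1}$ correction. They also gave a Sato-type outer bound on the rates, which is not tight at first order. Related achievability results cover discrete signaling [10], different arrival times [11] and interference channels [12].

To our knowledge, no matching converse for the ED time has been given. This paper gives one for arbitrary codebooks and decoders under IPC, where each codeword depends on its own user's message only. We assume $h_1<h_2$, a fixed ratio $p=n_2/n_1$ and a fixed error probability, and we prove the following.

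- Let the stronger user operate $\delta\sqrt{n_1}$ nats below its interference-free second-order limit, with $\delta>0$. Let the weaker user have any positive rate below the largest one compatible with ED. Then the minimum ED time is $tn_1-\kappa\sqrt\delta\,n_1^{3/4}+o(n_1^{3/4})$, with $t$ and $\kappa>0$ given by a concave program (Theorem 1). This improves the first-order terms of [8], [9] and changes the order and sign of the second term.
- For $\lambda\ge1$ and every limiting ratio $\tilde n/n_1\in(0,p)$, as well as for $\tilde n=n_2$, we find the maximum of $\log M_1+\lambda\log M_2$ to within $\mathcal O(\sqrt{n_1})$ (Theorem 2). The $\sqrt{n_1}$ coefficient is exact if $\tilde n=n_2$ or if ED costs no first-order rate. In the remaining case we only bound it.
- Suppose that the unconstrained first-order maximum of this weighted sum allows ED at a time $\tau n_1$ with $\tau<p$. Then a back-off of $\delta\sqrt{n_1}$ nats gives the minimum ED time $\tau n_1-\kappa_\lambda\sqrt\delta\,n_1^{3/4}+o(n_1^{3/4})$, with $\kappa_\lambda$ in closed form (Theorem 3).

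Several ingredients come from earlier work. Our codes are the composite shell codes of [9], used for both users and with time-varying powers. The dispersion under spherical interference is that of [13], the joint decoder follows [3], and the first-order sum capacity for $p=1$ without ED is due to Sato [14]. From [5] we take rectangular expurgation, output distributions with inflated variance on an exceptional subspace, and the use of deconvolution for the inner product of two codewords. We also use the output approximation of good codes [15]. The Poincaré inequality and entropy dissipation were applied to the GBC in [16] and [6], Talagrand's inequality to interference in [17], and reverse hypercontractivity to converses in [18].

Section II sets up the model, and Section III states the results. Section IV evaluates them in an example, and Section V concludes. All proofs are in the appendices.

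*Notation:* Logarithms are natural. We write $\mathsf C(x)=\frac12\log(1+x)$ and $\mathsf V(x)=\frac{x(x+2)}{2(1+x)^2}$. The standard Gaussian tail function is $Q$, and $\varphi_s$ is the density of $\mathcal N(0,s\mathbf I)$. The orthogonal projection onto a subspace $\mathcal E$ is $\Pi_{\mathcal E}$. We write $X_n=\mathcal O_P(c_n)$ if $X_n/c_n$ is bounded in probability, and $X_n=o_P(c_n)$ if it tends to zero in probability.

## II. System Model and Preliminaries

### A. System Model

Fix $0<h_1<h_2$, powers $P_1,P_2>0$, a number $\epsilon\in(0,1)$ and a rational $p\in(0,1]$. Put $n=n_1$ and $n_2=pn$, and let $n\to\infty$ through values for which $n_2$ is an integer. After scaling its output, user $k$ observes

$$
Y_{k,i}=x_{1,i}(m_1)+x_{2,i}(m_2)+Z_{k,i},\qquad 1\le i\le n_k,
$$

where $x_{2,i}=0$ for $i>n_2$. The noises $Z_{k,i}\sim\mathcal N(0,N_k)$, with $N_k=1/h_k$, are all independent. The messages are independent and uniform on sets of sizes $M_1$ and $M_2$. We abbreviate $\sigma_k=P_2+N_k=1/g_k$.

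**Definition 1.** An $(M_1,M_2,\tilde n,\epsilon)$-code, with $\tilde n\le n_2$, consists of two codebooks and three decoders. Every codeword satisfies the IPC $\|x_k(m_k)\|^2\le n_kP_k$. The decoders estimate $m_1$ from $Y_1^{n_1}$, $m_1$ from $Y_2^{\tilde n}$, and $m_2$ from $Y_2^{n_2}$. The probability that at least one estimate is wrong is at most $\epsilon$.

Let $\tilde n^*(M_1,M_2,\epsilon)$ be the least $\tilde n$ for which such a code exists. Let $\Gamma_\lambda(\tilde n,\epsilon)$ be the largest value of $\log M_1+\lambda\log M_2$ over such codes. It is nondecreasing in $\tilde n$.

*Remark 1.* As in the coding schemes of [8], [9], the IPC refers to one codebook per user. Our converses do not cover encoders in which $x_1$ or $x_2$ depends on both messages. They place no restriction on the decoders.

### B. Preliminaries

Divide time into the segments $(0,\tilde n]$, $(\tilde n,n_2]$ and $(n_2,n]$, with lengths $\ell_1,\ell_2,\ell_3$. For $t=\tilde n/n$, their relative lengths are $(\pi_1,\pi_2,\pi_3)=(t,p-t,1-p)$. Empty segments are omitted throughout.

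A *profile* $(A,S)$ assigns to segment $j$ a power $A_j\ge0$ for user 1 and a power $S_j\ge0$ for user 2, with $S_3=0$. It is *feasible* if $\sum_j\pi_jA_j\le P_1$ and $\sum_j\pi_jS_j\le pP_2$. Put $T_{kj}=A_j+S_j+N_k$ and

$$
I_0=t\,\mathsf C\Big(\frac{A_1}{S_1+N_2}\Big),\qquad I_1=\sum_j\pi_j\mathsf C\Big(\frac{A_j}{S_j+N_1}\Big),\qquad I_2=\sum_j\pi_j\mathsf C\Big(\frac{S_j}{N_2}\Big).
$$

These rates belong to ED, to user 1 and to user 2, respectively. Define

$$
v(A,S,N)=\frac{A^2N(2S+N)+2A(S+N)^3}{2(S+N)^2(A+S+N)^2}.
$$

To a profile we attach a centered Gaussian vector $G=(G_0,G_1,G_2)$ with covariances

$$
\begin{aligned}
&V_{00}=t\,v(A_1,S_1,N_2),\qquad V_{11}=\sum_j\pi_jv(A_j,S_j,N_1),\qquad V_{22}=\sum_j\pi_j\mathsf V(S_j/N_2),\\
&V_{01}=\frac{tA_1S_1}{T_{11}T_{21}},\qquad V_{02}=-\frac{tA_1S_1N_2}{2(S_1+N_2)^2T_{21}},\qquad V_{12}=0 .
\end{aligned}\tag{2}
$$

The first-order terms are given by two programs over feasible powers:

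$$
R(t,S_1,S_2)=\max_A\ \min\{I_0,I_1\},\tag{3}
$$

$$
F_\lambda(t)=\max_{A,S}\ \big[\min\{I_0,I_1\}+\lambda I_2\big],\qquad\lambda\ge1 .\tag{4}
$$

In either program, let $L$ be the objective with $\min\{I_0,I_1\}$ replaced by $\theta I_0+(1-\theta)I_1$, where $\theta\in[0,1]$.

**Lemma 1.** For $t\in(0,p]$, the function $L$ has a unique saddle point, maximizing in the powers and minimizing in $\theta$. At this point $\theta<1$ and $A_1>0$, and the optimized powers exhaust their budgets. Either $I_0>I_1$ and $\theta=0$, or $I_0=I_1$ and $A_j>0$ for some $j\ge2$. For each $j\ge2$ with $A_j>0$,

$$
\frac{\theta}{T_{21}}=(1-\theta)\Big(\frac1{T_{1j}}-\frac1{T_{11}}\Big).\tag{5}
$$

For $t<p$, the saddle point is continuous in the parameters and $R$ is differentiable. Its gradient is that of $L$ with $\theta$ and the energies $\pi_jA_j$ held fixed.

Appendix I contains the proof. We also use five standard facts.

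- **(F1)** [19] Let a uniform message $m$ with $M$ values be decoded from $Y\sim f(\cdot|m)$. For any density $q$, the probability that decoding is correct and $f(Y|m)/q(Y)<M/n$ is at most $1/n$.
- **(F2)** (Poincaré inequality [20]) If $Z\sim\mathcal N(0,s\mathbf I)$, then $\operatorname{Var}f(Z)\le s\,\mathbb E\|\nabla f(Z)\|^2$.
- **(F3)** (de Bruijn identity [21]) Let $f_s$ and $\gamma_s$ be the convolutions of $\varphi_s$ with a finitely supported law and a Gaussian law, respectively. Then $\frac{d}{ds}D(f_s\|\gamma_s)=-\frac12\int f_s\|\nabla\log(f_s/\gamma_s)\|^2$.
- **(F4)** (Hypercontractivity [22]) Let the pairs $(X_i,Y_i)$ be independent and jointly Gaussian, with squared correlations at most $\varrho\in(0,1]$. Then $\|\mathbb E[g(X)|Y]\|_{1+\alpha/\varrho}\le\|g(X)\|_{1+\alpha}$ for all $\alpha>0$.
- **(F5)** (Talagrand's inequality [23]) If $\gamma$ is Gaussian with covariance at most $s\mathbf I$, then $X\sim f$ and $X'\sim\gamma$ can be coupled so that $\mathbb E\|X-X'\|^2\le2sD(f\|\gamma)$.

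## III. Main Results

### A. Minimum ED Time with IPC

We first keep user 2 at its interference-free first-order rate, as in [8, Theorem 1]. Write $R(t)=R(t,P_2,P_2)$. For these values of $S$, both $I_0$ and $I_1$ are continuous and jointly concave in $t$ and the energies $\pi_jA_j$. Hence $R$ is continuous and concave on $(0,p]$, and $R(0+)=0$. Each $R_1\in(0,R(p))$ therefore equals $R(t)$ for exactly one $t\in(0,p)$.

**Theorem 1.** Let $0<R_1<R(p)$, let $R(t)=R_1$, and let $(A,\theta)$ be the saddle point of (3) at $(t,P_2,P_2)$. Suppose that, for some $\delta>0$,

$$
\log M_1=nR_1+o(n^{3/4}),
$$

$$
\log M_2=n_2\mathsf C(h_2P_2)-\sqrt{n_2\mathsf V(h_2P_2)}\,Q^{-1}(\epsilon)-\delta\sqrt n+o(\sqrt n).
$$

Then

$$
\tilde n^*(M_1,M_2,\epsilon)=tn-\kappa\sqrt\delta\,n^{3/4}+o(n^{3/4}),\qquad \kappa=\frac{\sigma_2\beta}{R'(t)}\sqrt{\frac{t(p-t)}{p}}>0 .\tag{6}
$$

Here, with $\psi(x)=\mathsf C(x)-\frac{x}{2(1+x)}$,

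$$
\begin{aligned}
R'(t)&=\theta\,\psi(g_2A_1)+(1-\theta)\big[\psi(g_1A_1)-\psi(g_1A_2)\big],\\
\beta&=\theta\Big(\frac1{\sigma_2}-\frac1{A_1+\sigma_2}\Big)+(1-\theta)\Big(\frac1{A_2+\sigma_1}-\frac1{A_1+\sigma_1}\Big).
\end{aligned}
$$

If $A_2>0$, then $\sigma_2\beta=\theta$.

Appendix II contains the proof. The exponent $3/4$ arises as follows. Moving a fraction $y$ of user 2's power from the first segment to the second costs user 2 an amount of order $ny^2$, because constant power is optimal for it. The same move shortens ED by an amount of order $ny$. A back-off of order $\sqrt n$ pays for $y$ of order $n^{-1/4}$. The converse shows that no other feature of the codebooks or decoders matters at this scale.

*Remark 2.* The first-order fractions in [8] and [9] are $R_1/\psi(g_2P_1)$ and $t_0=R_1/\mathsf C(g_2P_1)$, respectively. They apply up to the rate $\bar{\mathsf C}_1=p\mathsf C(g_1P_1)+(1-p)\mathsf C(h_1P_1)$. If $0<R_1<\bar{\mathsf C}_1$ and $t_0<p$, then Theorem 1 applies and

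$$
t<t_0<R_1/\psi(g_2P_1).
$$

Indeed, constant power shows that $R(p)>R_1$. At $t_0$ it gives $I_0=R_1<I_1$, and moving a little energy into the first segment gives $R(t_0)>R_1$.

### B. Weighted Sum Rate under an ED Deadline

We call a sequence of ED times *regular with limit $t$* if either $\tilde n/n\to t\in(0,p)$, or $\tilde n=n_2$ for all $n$ and $t=p$.

Take $\theta$ and $G$ from the saddle point of (4) at $t$. Let $\Lambda^-$ and $\Lambda^+$ be the suprema of $\theta z_0+(1-\theta)z_1+\lambda z_2$ over $z\in\mathbb R^3$ subject to, respectively,

$$
\Pr(G_1\ge z_1,\ G_2\ge z_2,\ G_0\ge z_0)\ge1-\epsilon,\tag{7}
$$

$$
\Pr(G_1\ge z_1,\ G_2\ge z_2,\ G_0+G_2\ge z_0+z_2)\ge1-\epsilon.\tag{8}
$$

**Theorem 2.** Let $\lambda\ge1$ and let $\tilde n$ be regular with limit $t$. Then $\Lambda^\pm$ are finite and

$$
\Lambda^--o(1)\ \le\ \frac{\Gamma_\lambda(\tilde n,\epsilon)-nF_\lambda(\tilde n/n)}{\sqrt n}\ \le\ \Lambda^++o(1).\tag{9}
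$$

If $\tilde n=n_2$, the middle term converges to $\Lambda^+$. If $\theta=0$, then $\Lambda^-=\Lambda^+=\Lambda$, where

$$
\Lambda=-\min_{(1-\epsilon_1)(1-\epsilon_2)=1-\epsilon}\Big[\sqrt{V_{11}}\,Q^{-1}(\epsilon_1)+\lambda\sqrt{V_{22}}\,Q^{-1}(\epsilon_2)\Big].\tag{10}
$$

The condition $\theta=0$ says that the maximizer of $I_1+\lambda I_2$ satisfies $I_0\ge I_1$, that is, ED costs no first-order rate. The equally weighted objective in [8] normalizes each $\log M_k$ by $n_k$ and corresponds to $\lambda=1/p$.

Theorem 2 allows $\tilde n/n$ to approach its limit at any speed. It therefore also describes the transition at which ED begins to cost rate. Put $A^*=P_1-(1-p)P_2$ and $T_k=P_1+pP_2+N_k$. If $A^*>0$, define

$$
\tau=\frac{p\,\mathsf C(g_1A^*)+(1-p)\,\mathsf C\big(h_1(P_1+pP_2)\big)}{\mathsf C(g_2A^*)} .
$$

**Theorem 3.** Let $\lambda\ge1$, $A^*>0$ and $\tau<p$, and put

$$
\kappa_\lambda=\frac1{\mathsf C(g_2A^*)}\sqrt{\tau(1-\tau)\frac{T_1^2}{T_2^2}+\frac{\tau(p-\tau)}{p\,(\lambda-\sigma_2^2/\sigma_1^2)}} .
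$$

For every fixed $s>0$,

$$
\Gamma_\lambda\big(\lfloor\tau n-sn^{3/4}\rfloor,\epsilon\big)=\Gamma_\lambda(n_2,\epsilon)-\frac{s^2}{\kappa_\lambda^2}\sqrt n+o(\sqrt n).\tag{11}
$$

Consequently, for every $\delta>0$, the least $\tilde n$ with $\Gamma_\lambda(\tilde n,\epsilon)\ge\Gamma_\lambda(n_2,\epsilon)-\delta\sqrt n$ is

$$
\tau n-\kappa_\lambda\sqrt\delta\,n^{3/4}+o(n^{3/4}).
$$

Both theorems are proved in Appendix III. For $p=1$, the conditions $A^*>0$ and $\tau<p$ always hold.

### C. Bounds for a Given Power Profile

The three theorems follow from two coding bounds. In both, $\tilde n$ is regular, and $\mu_l=nI_l$ is evaluated at $\tilde n/n$ and at a feasible profile that may depend on $n$. If the profiles converge, $G$ belongs to their limit.

**Proposition 1.** Suppose that the profiles converge and that, for a fixed $z\in\mathbb R^3$,

$$
\log M_1\le\min_{l=0,1}(\mu_l+\sqrt n\,z_l)+o(\sqrt n),\qquad\log M_2\le\mu_2+\sqrt n\,z_2+o(\sqrt n).
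$$

Then there are codes whose probability of correct decoding is at least

$$
\Pr(G_0>z_0,\ G_1>z_1,\ G_2>z_2)-o(1).
$$

If $\tilde n=n_2$ and the limit profile has $A_1,S_1>0$, then the condition $G_0>z_0$ may be replaced by $G_0+G_2>z_0+z_2$.

**Proposition 2.** Put $b_n=n^{2/3}\log n$. For every sequence of $(M_1,M_2,\tilde n,\epsilon)$-codes, there are feasible profiles and a constant $\rho\in(0,1)$ with the following properties.

(i) For some $a_n\ge0$,

$$
\begin{aligned}
\log M_1&\le\mu_1+\rho a_n+\mathcal O(b_n),\\
\log M_2&\le\mu_2-a_n+\mathcal O(b_n),\\
\log(M_1M_2)&\le\mu_0+\mu_2+\mathcal O(b_n).
\end{aligned}\tag{12}
$$

(ii) Along any subsequence on which the profiles converge,

$$
\log M_2\le\mu_2-\sqrt{nV_{22}}\,Q^{-1}(\epsilon)+o(\sqrt n).
$$

(iii) Suppose that the profiles converge and that $\log M_k\ge\mu_k-\mathcal O(b_n)$ for $k=1,2$. Then there are $a_n'\ge0$ and $\eta_n\to0$ such that

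$$
\Pr(G_1\ge z_1-\eta_n,\ G_2\ge z_2-\eta_n,\ G_0+G_2\ge z_3-\eta_n)\ge1-\epsilon-\eta_n,\tag{13}
$$

where

$$
z_1=\frac{\log M_1-\mu_1-\rho a_n'}{\sqrt n},\quad z_2=\frac{\log M_2-\mu_2+a_n'}{\sqrt n},\quad z_3=\frac{\log(M_1M_2)-\mu_0-\mu_2}{\sqrt n}.
$$

The proofs are in Appendices IV and V. The numbers $a_n$ and $a_n'$ measure the information that user 2 gives up by making its signal less like Gaussian noise. User 1 recovers at most a fraction $\rho$ of it.

## IV. Numerical Results

We evaluate the coefficients for $h_1=1$, $h_2=10$, $P_1=8$ and $P_2=0.2$, a setting used in [8], with $p=0.9$. The numbers are asymptotic coefficients and are not guarantees at a particular blocklength.

For $R_1=1$ nat per symbol, program (3) gives $A_1\approx10.50$, $A_2\approx4.79$ and $\theta\approx0.468$. The ED times compare as follows for $\epsilon<1/2$.

| Result | First term | Second term | Type |
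|---|---|---|---|
| [8, Theorem 1] | $0.849\,n$ | positive, of order $\sqrt n$ | sufficient |
| [9, Theorem 2] | $0.602\,n$ | positive, of order $\sqrt n$ | sufficient |
| Theorem 1 | $0.558\,n$ | $-0.28\sqrt\delta\,n^{3/4}$ | necessary and sufficient |

At the largest sum rate, user 1 has rate $1.026$ nats per symbol, and Theorem 3 gives $\tau\approx0.619$ and $\kappa_1\approx0.42$. The dispersions in (10) are $(V_{11},V_{22})\approx(0.48,0.40)$. In the same normalization, those of [8] are $(0.87,0.60)$ and those of [9] are $(0.49,0.60)$.

## V. Conclusion

For separate codebooks under IPC, we have determined the first two terms of the minimum ED time in the regimes of Theorems 1 and 3. In both, a back-off of order $\sqrt{n_1}$ nats shortens ED by an amount of order $n_1^{3/4}$, and composite shell codes with successive cancellation attain the optimal constant. We have not closed the gap between $\Lambda^-$ and $\Lambda^+$ when $t<p$ and $\theta>0$. Weights $\lambda<1$ and joint encoding under a sum power constraint are also not treated.

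## Appendix I: Proof of Lemma 1

We have

$$
I_1+\lambda I_2=\sum_j\pi_j\Big[\tfrac12\log(A_j+S_j+N_1)+u(S_j)\Big],\quad u(S)=\lambda\mathsf C(S/N_2)-\tfrac12\log(S+N_1).\tag{14}
$$

Since $\lambda\ge1$ and $N_2<N_1$, we have $u'>0$ and $u''<0$. Thus (14) is strictly concave, and strictly increasing in every power. Up to a constant, $I_0+\lambda I_2$ equals

$$
\tfrac t2\log T_{21}+\tfrac{t(\lambda-1)}2\log(S_1+N_2)+\lambda\pi_2\mathsf C(S_2/N_2),
$$

which is concave and nondecreasing. For fixed $S$, the same statements hold for $I_1$ and $I_0$ as functions of $A$. By the minimax theorem, saddle points exist in both programs, and they form a product set.

If $\theta=1$, every maximizer puts all of user 1's energy into segment 1. There $I_1<I_0$, so $\theta=1$ is not a minimizer. Hence $\theta<1$, and $L$ is strictly concave and strictly increasing in the powers. The optimal powers are therefore unique and exhaust their budgets.

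Minimality of $\theta<1$ gives $I_0\ge I_1>0$, so $A_1>0$. If $I_0>I_1$, then $\theta=0$. If $I_0=I_1$, some $A_j$ with $j\ge2$ is positive, since otherwise $I_1<I_0$. Stationarity under a transfer of energy between segments $1$ and $j$ is equation (5), which determines $\theta$.

For $t<p$, use the energies as variables. They range over a fixed compact set, so uniqueness implies continuity of the saddle point. Let $(e,\theta)$ and $(e',\theta')$ be the saddle points of (3) at parameter values $\omega$ and $\omega'$. Then

$$
L(e,\theta';\omega')-L(e,\theta';\omega)\le R(\omega')-R(\omega)\le L(e',\theta;\omega')-L(e',\theta;\omega).
$$

Since $\nabla_\omega L$ is jointly continuous, this standard envelope argument gives differentiability and the stated gradient. $\square$

## Appendix II: Proof of Theorem 1

For $S_1=S_2=P_2$, the value $\max_AI_1$ does not depend on $t$ and is at least $R(p)$. Since $R(t)<R(p)$, we must have $\theta>0$. We also have $A_1>A_2$, by (5) if $A_2>0$ and trivially otherwise. The function $\psi$ is increasing with $\psi(0)=0$, so the stated expressions for $\beta$ and $R'(t)$ are positive. If $A_2>0$, then (5) gives $\sigma_2\beta=\theta$.

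Let $\tilde n=\lfloor tn-sn^{3/4}\rfloor$ and $S_j=P_2+y_j$ for $j=1,2$. Suppose that

$$
y_j=\mathcal O(n^{-1/4}),\qquad\ell_1y_1+\ell_2y_2=\mathcal O(\sqrt n).\tag{15}
$$

Lemma 1 and the identity $\partial_\pi[\pi\mathsf C(e/\pi)]=\psi(e/\pi)$ give the formula for $R'(t)$ and

$$
nR(\tilde n/n,S_1,S_2)=nR_1-R'(t)\,s\,n^{3/4}-\tfrac12t\beta y_1n+o(n^{3/4}).\tag{16}
$$

Whenever $y_j\to0$, Taylor's formula gives

$$
n_2\mathsf C(h_2P_2)-\mu_2=-\frac{\ell_1y_1+\ell_2y_2}{2\sigma_2}+(1+o(1))\frac{\ell_1y_1^2+\ell_2y_2^2}{4\sigma_2^2}.\tag{17}
$$

Under (15), $\ell_1y_1^2+\ell_2y_2^2=\frac{tp}{p-t}ny_1^2+o(\sqrt n)$. Put

$$
y(\delta)=2\sigma_2\sqrt{\frac{\delta(p-t)}{tp}},\qquad\text{so that}\qquad\tfrac12t\beta\,y(\delta)=R'(t)\kappa\sqrt\delta .
$$

*Achievability.* Let $s<\kappa\sqrt{\delta'}$ with $0<\delta'<\delta$. Choose $y_1=-y(\delta')n^{-1/4}$ and $y_2=-\ell_1y_1/\ell_2$, and let $A$ be optimal in (3). These profiles converge by Lemma 1.

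By (16), $\min\{\mu_0,\mu_1\}-\log M_1$ is at least a positive multiple of $n^{3/4}$. By (17), $\mu_2=n_2\mathsf C(h_2P_2)-\delta'\sqrt n+o(\sqrt n)$. Proposition 1 therefore applies with arbitrarily negative $z_0,z_1$ and with

$$
z_2=-\sqrt{p\mathsf V(h_2P_2)}\,Q^{-1}(\epsilon)-(\delta-\delta').
$$

Since $V_{22}=p\mathsf V(h_2P_2)$, the error probability is eventually below $\epsilon$.

*Converse.* Let $s>\kappa\sqrt\delta$, and suppose that codes with this $\tilde n$ exist for infinitely many $n$. Take the profiles of Proposition 2 and pass to a convergent subsequence. The second line of (12) and strict concavity force $y_j\to0$.

By part (ii), the left side of (17) is at most $(\delta+o(1))\sqrt n$. Both terms on the right of (17) are nonnegative, the first by feasibility. Hence (15) holds and $|y_1|\le(y(\delta)+o(1))n^{-1/4}$.

Since $\mu_2-\log M_2\le\mathcal O(\sqrt n)$, (12) gives $a_n=\mathcal O(b_n)$ and $\log M_1\le\min\{\mu_0,\mu_1\}+\mathcal O(b_n)$. By (16) and $b_n=o(n^{3/4})$,

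$$
\log M_1\le nR_1-R'(t)\big(s-\kappa\sqrt\delta\big)n^{3/4}+o(n^{3/4}).
$$

This contradicts the assumption on $M_1$. A code with a smaller ED time is also a code with this one, so (6) follows. $\square$

## Appendix III: Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Constraint (7) bounds each $z_l$ from above. With $z_3=z_0+z_2$, constraint (8) bounds $z_1,z_2,z_3$ from above, and the objective equals $c\cdot(z_1,z_2,z_3)$ with

$$
c=(1-\theta,\ \lambda-\theta,\ \theta)\ge0 .
$$

Both constraints can be met, so $\Lambda^\pm$ are finite. The probabilities in (7) and (8) are log-concave in $z$, because Gaussian measures are log-concave. Hence $\Lambda^\pm$ are concave in $\log(1-\epsilon)$, and so continuous in $\epsilon$. If $\theta=0$, letting $z_0\to-\infty$ and using the independence of $G_1$ and $G_2$ gives (10).

*Achievability.* Let $z$ satisfy (7) with some $\epsilon'<\epsilon$. Let $I_l^{(n)}$ be the rates of the optimal profile in (4) at $\tilde n/n$. By Lemma 1, $I_0^{(n)}\ge I_1^{(n)}$ and $F_\lambda(\tilde n/n)=I_1^{(n)}+\lambda I_2^{(n)}$. Up to rounding, choose

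$$
\log M_1=nI_1^{(n)}+\sqrt n\,[\theta z_0+(1-\theta)z_1],\qquad\log M_2=nI_2^{(n)}+\sqrt n\,z_2 .
$$

If $I_0>I_1$ in the limit, then $\theta=0$ and the hypothesis of Proposition 1 holds for the optimal profiles.

Otherwise, pick $j\ge2$ with $A_j>0$ in the limit. Move energy $x\sqrt n$ of user 1 from segment $j$ to segment 1, where $x$ may have either sign. For $l=0,1$, this changes $\mu_l$ by $\alpha_lx\sqrt n+o(\sqrt n)$, where

$$
\alpha_0=\frac1{2T_{21}},\qquad\alpha_1=\frac1{2T_{11}}-\frac1{2T_{1j}} .
$$

By (5), $\theta\alpha_0+(1-\theta)\alpha_1=0$, so $\alpha_1\le0<\alpha_0$. Choose $x$ with $\alpha_0x+z_0=\alpha_1x+z_1$. The common value is $\theta z_0+(1-\theta)z_1$, so the hypothesis of Proposition 1 again holds.

The variables $G_0,G_1,G_2$ and $G_0+G_2$ have positive variances, so strict and weak inequalities have the same probability. The error probability is thus eventually below $\epsilon$. Optimizing over $z$ and letting $\epsilon'\uparrow\epsilon$ proves the lower bound in (9). If $\tilde n=n_2$, then $S_1=P_2$ and $A_1>0$, and the last assertion of Proposition 1 allows (8) in place of (7).

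*Converse.* Apply Proposition 2 to optimal codes. By the lower bound, their weighted sum is at least $nF_\lambda(\tilde n/n)-\mathcal O(\sqrt n)$. Let $\theta_n\to\theta$ be the multipliers of (4) at $\tilde n/n$, and put $c_n=(1-\theta_n,\lambda-\theta_n,\theta_n)$. Combining the three lines of (12) with these weights gives

$$
\Gamma_\lambda\le\big[\theta_n\mu_0+(1-\theta_n)\mu_1+\lambda\mu_2\big]-\big[\lambda-\theta_n-(1-\theta_n)\rho\big]a_n+\mathcal O(b_n).
$$

The first bracket is at most $nF_\lambda(\tilde n/n)$ by the saddle point property. The second is at least $(1-\theta_n)(1-\rho)$, which is bounded away from zero.

It follows that $a_n=\mathcal O(b_n)$, and that the first two lines of (12), whose weights are bounded away from zero, are tight to within $\mathcal O(b_n)$. The first bracket is also within $\mathcal O(b_n)$ of its maximum. Since $L$ has a unique maximizer, the profiles converge to the optimal one.

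Part (iii) now applies. With $z=(z_1,z_2,z_3)$ as defined there, the same weighted combination gives

$$
\Gamma_\lambda\le nF_\lambda(\tilde n/n)+\sqrt n\,c_n\cdot z .
$$

By (13) and continuity in $\epsilon$, the entries of $z$ are bounded above and $\limsup c\cdot z\le\Lambda^+$. For any $\eta\in(0,1)$, eventually $c_n\ge(1-\eta)c$ entrywise, and then $c_n\cdot z\le(1-\eta)\,c\cdot z+\mathcal O(\eta)$. Letting $\eta\downarrow0$ proves the upper bound. $\square$

### B. Proof of Theorem 3

By Jensen's inequality, (14) is maximized by $S_1=S_2=P_2$ and $A_j+S_j=P_1+pP_2$ for all $j$. This profile has $I_0=tC_e$ and $I_1=\tau C_e$, where $C_e=\mathsf C(g_2A^*)$. For all $t\in[\tau,p]$ it is therefore the saddle point, with $\theta=0$. Neither $F_\lambda(t)$ nor $\Lambda$ depends on $t$ in this range.

Let $t=\tau-\eta$ with $\eta\downarrow0$. By Lemma 1, $F_\lambda(t)$ is the maximum of (14) over profiles that exhaust both budgets and satisfy $I_0\ge I_1$. The maximizer tends to the profile above. Write

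$$
x_j=A_j+S_j-P_1-pP_2,\qquad y_j=S_j-P_2\quad(j\le2),
$$

so that $\sum_j\pi_jx_j=0$ and $\sum_{j\le2}\pi_jy_j=0$. The linear terms of $I_1$ and $I_2$ vanish under these constraints. Hence

$$
I_1+\lambda I_2=F_\lambda(p)-(1+o(1))\,q,\qquad q=\frac{\sum_j\pi_jx_j^2}{4T_1^2}+\frac{\lambda-\sigma_2^2/\sigma_1^2}{4\sigma_2^2}\sum_{j\le2}\pi_jy_j^2,
$$

$$
I_0-I_1=-\eta C_e+\tau\Big(\frac{x_1}{2T_2}-\frac{y_1}{2\sigma_2}\Big)+\mathcal O(\eta^2+q).
$$

For given $x_1$ and $y_1$, the smallest values of the two sums in $q$ are $tx_1^2/(1-t)$ and $tp\,y_1^2/(p-t)$. By the Cauchy–Schwarz inequality, the largest value of $\tau\big(\frac{x_1}{2T_2}-\frac{y_1}{2\sigma_2}\big)$ for given $q$ is $(\kappa_\lambda C_e+o(1))\sqrt q$. The least $q$ compatible with $I_0\ge I_1$ is thus $(1+o(1))\eta^2/\kappa_\lambda^2$, and

$$
F_\lambda(\tau-\eta)=F_\lambda(p)-\eta^2/\kappa_\lambda^2+o(\eta^2).
$$

Apply Theorem 2 to $\tilde n=\lfloor\tau n-sn^{3/4}\rfloor$ and to $\tilde n=n_2$. Both have $\theta=0$ and the same $\Lambda$, so subtracting gives (11). The last assertion follows because $\Gamma_\lambda$ is nondecreasing in $\tilde n$. $\square$

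## Appendix IV: Proof of Proposition 1

Write $U=x_1(m_1)$ and $W=x_2(m_2)$. A superscript $(j)$ denotes restriction to segment $j$, and vectors are extended by zeros where needed. Define

$$
\jmath_{kj}=\log\frac{\varphi_{S_j+N_k}(W^{(j)}+Z_k^{(j)})}{\varphi_{T_{kj}}(Y_k^{(j)})},\qquad \imath_0=\jmath_{21},\qquad\imath_1=\sum_j\jmath_{1j},
$$

$$
\imath_2=\sum_{j\le2}\log\frac{\varphi_{N_2}(Z_2^{(j)})}{\varphi_{S_j+N_2}(W^{(j)}+Z_2^{(j)})}.
$$

Suppose that all codewords satisfy

$$
\|U^{(j)}\|^2=\ell_jA_j+\mathcal O(1),\qquad\|W^{(j)}\|^2=\ell_jS_j+\mathcal O(1).\tag{18}
$$

Put $\chi_{kj}=\|Z_k^{(j)}\|^2-\ell_jN_k$. Expanding the squares gives, up to $\mathcal O(1)$,

$$
\begin{aligned}
\jmath_{kj}&=\ell_j\mathsf C\Big(\frac{A_j}{S_j+N_k}\Big)+\frac{\langle U^{(j)},W^{(j)}\rangle+\langle U^{(j)},Z_k^{(j)}\rangle}{T_{kj}}-\frac{A_j\big(2\langle W^{(j)},Z_k^{(j)}\rangle+\chi_{kj}\big)}{2T_{kj}(S_j+N_k)},\\
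\imath_2&=\mu_2+\sum_{j\le2}\frac{2\langle W^{(j)},Z_2^{(j)}\rangle-(S_j/N_2)\chi_{2j}}{2(S_j+N_2)} .
\end{aligned}\tag{19}
$$

**Lemma 2.** Assume (18), convergent profiles, and $\langle U^{(j)},W^{(j)}\rangle=o_P(n)$. Let $\xi_j$ be functions of $(U,W)$ such that the $\xi_j/\sqrt n$ converge jointly in distribution to independent $\mathcal N(0,\pi_jA_jS_j)$ variables. Replace $\langle U^{(j)},W^{(j)}\rangle$ by $\xi_j$ in (19). Then $\big((\imath_l-\mu_l)/\sqrt n\big)_{l=0,1,2}$ converges in distribution to $G$.

*Proof.* Condition on $(U,W)$. The pair $n^{-1/2}\big(\langle U^{(j)},Z_k^{(j)}\rangle,\langle W^{(j)},Z_k^{(j)}\rangle\big)$ is Gaussian, and its covariance tends in probability to $\pi_jN_k\operatorname{diag}(A_j,S_j)$. Up to $\mathcal O_P(1)$, the variable $\chi_{kj}$ is the centered noise energy orthogonal to $U^{(j)}$ and $W^{(j)}$. That energy is independent of the pair, and after division by $\sqrt n$ it tends to $\mathcal N(0,2\pi_jN_k^2)$.

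The noises for different $(k,j)$ are independent, and the conditional limit does not depend on $(U,W)$. So all these terms and the $\xi_j/\sqrt n$ have independent Gaussian limits. Computing covariances from (19) gives (2). $\square$

Draw the segments of all codewords independently and uniformly from the spheres of squared radii $\ell_jA_j$ and $\ell_jS_j$. A uniform point on a sphere is a normalized Gaussian vector. Hence Lemma 2 applies with $\xi_j=\langle U^{(j)},W^{(j)}\rangle$.

If $\bar X$ is uniform on the sphere of squared radius $\ell A$ in $\mathbb R^\ell$, then for all $y$,

$$
\mathbb E\,\varphi_s(y-\bar X)\le c\sqrt\ell\,e^{A/(2s)}\varphi_{A+s}(y),\tag{20}
$$

with an absolute constant $c$. To see this, write an $\mathcal N(0,A\mathbf I)$ vector as $r\Theta$ with $\Theta$ uniform on the unit sphere. The average $\mathbb E_\Theta e^{r\langle\Theta,y\rangle/s}$ is nondecreasing in $r\ge0$. The event $\ell A\le r^2\le(\ell+1)A$ has probability at least $1/(c\sqrt\ell)$. Restricting $\varphi_{A+s}(y)=\mathbb E\varphi_s(y-r\Theta)$ to this event gives (20).

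Each decoder evaluates its metric $\imath_l$ for every candidate codeword. It selects the unique candidate whose metric exceeds $\log M+2\log n$, where $M$ is the relevant message size. User 2 first subtracts the codeword found by ED. On the event that ED is correct, its second decoder sees $W+Z_2$.

An incorrect candidate is independent of the observation against which it is tested. By (20), applied on at most three segments, the exponential of its metric has mean $\mathcal O(n^{3/2})$. By Markov's inequality and the union bound, some incorrect candidate passes with probability $\mathcal O(n^{-1/2})$. Lemma 2 bounds from below the probability that the correct candidates pass all three tests. Some pair of codebooks performs at least as well as the average, which proves the first assertion.

If $\tilde n=n_2$, user 2 instead looks for a unique message pair whose codewords $(u,w)$, restricted to the first $n_2$ symbols, pass three tests. The tests compare the logarithms of

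$$
\frac{\varphi_{N_2}(y-u-w)}{\varphi_{S_1+N_2}(y-u)},\qquad\frac{\varphi_{N_2}(y-u-w)}{\varphi_{T_{21}}(y)},\qquad\frac{\varphi_{N_2}(y-u-w)}{\varphi_{A_1+N_2}(y-w)}
$$

with $\log M_2$, $\log(M_1M_2)$ and $\log M_1$, each increased by $2\log n$. By (20), with probability $1-o(1)$ they reject all pairs in which, respectively, only $m_2$, both messages, or only $m_1$ is wrong.

For the true pair, the three metrics are $\imath_2$, $\imath_0+\imath_2$ and $n_2\mathsf C(A_1/N_2)+\mathcal O_P(\sqrt n)$. Since $A_1,S_1>0$, the last one exceeds $\mu_0$ by an amount linear in $n$, so its test is passed with probability $1-o(1)$. Lemma 2 gives the second assertion. $\square$

## Appendix V: Proof of Proposition 2

### A. Reduction to a Profile

We use the following selection rule. Partition each message set into at most $n^c$ classes. Then for any event there is a pair of classes, each of relative size at least $n^{-c-1}$, given which the event loses at most $2/n$ of its probability. This holds because the smaller classes have total mass at most $1/n$ for each user. The messages remain independent and uniform within the chosen classes.

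Classify the codewords by the integer parts of their segment energies, and apply the rule to the event of correct decoding. Taking these integer parts as $\ell_jA_j$ and $\ell_jS_j$ gives a feasible profile satisfying (18). Each nonempty segment has length proportional to $n$, so the profiles are bounded. Fix a constant $\bar S\ge\max_jS_j$ and put

$$
\varrho(s,s')=\frac{\bar S+s}{\bar S+s'},\qquad\rho=\varrho(N_2,N_1)<1 .
$$

Next, delete every $m_2$ whose conditional probability of correct decoding is below $\eta=(1-\epsilon)/2$. A fraction at least $\eta-o(1)$ remains, and the average does not decrease. The resulting code is correct with probability at least $1-\epsilon-o(1)$. Each $\log M_k$ has changed by $\mathcal O(\log n)$, which affects none of the claims, so we keep the notation.

Let $\omega_m(y)$ be the probability, over $U$, that the decoder of $m_2$ returns $m$ on input $y+U^{n_2}$. Then

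$$
\sum_m\omega_m\le1,\qquad\mathbb E\,\omega_m(x_2(m)+Z_2)\ge\eta\quad\text{for every }m.\tag{21}
$$

We fix these functions. Property (21) then persists when codewords of either user are deleted later.

### B. Two Lemmas on the Codebook of User 2

On $\mathbb R^{n_2}$, let $f_s$ be the density of $W+\mathcal N(0,s\mathbf I)$. Let $\gamma_s$ be the centered Gaussian density with independent coordinates of variance $S_j+s$ on segment $j$. Put

$$
r_s=\log(f_s/\gamma_s),\qquad D=D(f_{N_2}\|\gamma_{N_2}).
$$

By convexity, $D=\mathcal O(n)$. The first lemma is the bound of [15], adapted to a profile.

**Lemma 3.** Under (18) and (21), $D\le\mu_2-\log M_2+\mathcal O(\sqrt n)$.

*Proof.* Let $i_m(z)=\log[\varphi_{N_2}(z)/f_{N_2}(x_2(m)+z)]$. Its gradient is

$$
\big(x_2(m)-\mathbb E[W\,|\,W+Z_2=x_2(m)+z]\big)/N_2,
$$

which has norm $\mathcal O(\sqrt n)$. By (F2) and Chebyshev's inequality, there is a constant $c$ such that $i_m(Z_2)\le\mathbb Ei_m+c\sqrt n$ with probability at least $1-\eta/2$. Hence

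$$
\int\omega_mf_{N_2}=\mathbb E\big[\omega_m(x_2(m)+Z_2)e^{-i_m(Z_2)}\big]\ge\tfrac\eta2e^{-\mathbb Ei_m-c\sqrt n}.
$$

Summing over $m$ and using Jensen's inequality gives $I(W;W+Z_2)\ge\log M_2-\mathcal O(\sqrt n)$. Finally, $D=\mathbb E\imath_2-I(W;W+Z_2)$ and $\mathbb E\imath_2=\mu_2+\mathcal O(1)$. $\square$

The second lemma compares the two noise levels through a quantity that depends on the codeword alone.

**Lemma 4.** Put $\Delta=\sqrt{D+1}\,\log^2n$. There is a function $a$, with $0\le a(W)\le\mathcal O(n)$, such that with probability $1-o(1)$,

$$
r_{N_1}(W+Z_1^{n_2})\le\rho\,a(W)+5\Delta,\qquad r_{N_2}(W+Z_2)\ge a(W)-5\Delta/\rho .
$$

*Proof.* Each inequality involves only one noise, so we may couple the noises as we wish. Let $B$ be a Brownian motion independent of $W$, and put $X_s=r_s(W+B_s)$. A change of measure gives $\Pr(X_s<-x)\le e^{-x}$. With data processing, this yields

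$$
\mathbb E\max\{X_s,0\}\le D+1\qquad(s\ge N_2).\tag{22}
$$

We first show that, uniformly over $N_2\le s\le s'\le N_1$ and with $\varrho=\varrho(s,s')$,

$$
\Pr(X_{s'}>\varrho X_s+4\Delta)=o(1).\tag{23}
$$

Fix an integer $b$ with $1\le b\le(D+1)\log n+1$. Put

$$
g=e^{r_s}\mathbf 1\{r_s\le b\},\qquad\bar g=\big((g\gamma_s)*\varphi_{s'-s}\big)/\gamma_{s'} .
$$

Then $\bar g\gamma_{s'}$ is the density of $W+B_{s'}$ restricted to the event $X_s\le b$. Also, $\bar g$ is the conditional expectation of $g$ for a Gaussian pair whose squared correlations are $(S_j+s)/(S_j+s')\le\varrho$. Since $\int g^{1+\alpha}\gamma_s\le e^{\alpha b}$, (F4) gives

$$
\int\bar g^{1+\alpha/\varrho}\gamma_{s'}\le e^{\alpha b(1+\alpha/\varrho)} .
$$

At a point where $r_{s'}>\varrho b+2\Delta$, either $\bar g\le e^{r_{s'}-\Delta}$ or $\bar g>e^{\varrho b+\Delta}$. Under $\bar g\gamma_{s'}$, the first set has mass at most $e^{-\Delta}$. By Markov's inequality, the second has mass at most $\exp[(\alpha^2b-\alpha\Delta)/\varrho]$. Taking $\alpha=\Delta/(2b)$ gives

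$$
\Pr(X_s\le b,\ X_{s'}>\varrho b+2\Delta)\le e^{-\Delta}+e^{-\Delta^2/(4b)}\le e^{-\log^2n}+e^{-(\log^3n)/8}.
$$

The sum over the $\mathcal O(n\log n)$ values of $b$ is $o(1)$. By (22) and the lower tail bound, $-\Delta\le X_s\le(D+1)\log n$ with probability $1-o(1)$. On this event, take $b=\max\{1,\lceil X_s\rceil\}\le X_s+\Delta+1$. This proves (23).

By (F3), there is $s_*\in[N_2,N_1]$ with

$$
\mathbb E\|\nabla r_{s_*}(W+B_{s_*})\|^2\le\frac{2D}{N_1-N_2}.
$$

Then (F2) gives $\mathbb E\operatorname{Var}(X_{s_*}|W)=\mathcal O(D)$. Put $a_*(W)=\max\{0,\mathbb E[X_{s_*}|W]\}$. Chebyshev's inequality and the lower tail bound give $|X_{s_*}-a_*(W)|\le\Delta$ with probability $1-o(1)$. Moreover, $a_*(w)\le D(\mathcal N(w,s_*\mathbf I)\|\gamma_{s_*})=\mathcal O(n)$.

Set $a=a_*/\varrho(N_2,s_*)$, and apply (23) to the pairs $(N_2,s_*)$ and $(s_*,N_1)$. Both claims follow from $\varrho(N_2,s_*)\varrho(s_*,N_1)=\rho$. $\square$

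### C. Information Spectrum Bounds

Call a subspace $\mathcal E\subset\mathbb R^n$ *split* if it is a direct sum of subspaces supported on single segments. Its projection commutes with restriction to a segment. For such a subspace, put

$$
d=\dim\mathcal E,\qquad\xi_j=\langle\Pi_{\mathcal E^\perp}U^{(j)},W^{(j)}\rangle .
$$

Let $\hat\imath_0$ and $\hat\imath_1$ be obtained from $\imath_0$ and $\imath_1$ by replacing $\langle U^{(j)},W^{(j)}\rangle$ with $\xi_j$ in (19). Abbreviate $r_{N_k}=r_{N_k}(W+Z_k^{n_2})$. We claim that, outside an event of probability $o(1)$, correct decoding implies

$$
\log M_1\le\hat\imath_1+r_{N_1}-c\|\Pi_{\mathcal E}U\|^2+\mathcal O_P((d+1)\log n),\tag{24}
$$

$$
\log M_2\le\imath_2-r_{N_2}+\log n,\tag{25}
$$

$$
\log(M_1M_2)\le\hat\imath_0+\imath_2+\mathcal O_P((d+1)\log n),\tag{26}
$$

where $c>0$ is a constant.

For (25), condition on $m_1$ and apply (F1) to the observation $W+Z_2$ with $q=f_{N_2}$.

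For (24), apply (F1) to user 1. On segment $j$, let $q$ be Gaussian with variance $n$ on $\mathcal E$ and variance $T_{1j}$ on its complement. Since $\|Y_1\|^2=\mathcal O_P(n)$, the log-likelihood ratio equals

$$
\imath_1+r_{N_1}-\sum_j\frac{\|\Pi_{\mathcal E}Y_1^{(j)}\|^2}{2T_{1j}}+\mathcal O_P((d+1)\log n).
$$

We can write $\langle\Pi_{\mathcal E}U^{(j)},Z_1^{(j)}\rangle=\|\Pi_{\mathcal E}U^{(j)}\|\zeta_j$ with $\zeta_j\sim\mathcal N(0,N_1)$. Expanding the square and dropping $\|\Pi_{\mathcal E}(W^{(j)}+Z_1^{(j)})\|^2$ gives

$$
\|\Pi_{\mathcal E}Y_1^{(j)}\|^2\ge\tfrac12\|\Pi_{\mathcal E}U^{(j)}\|^2+2\langle\Pi_{\mathcal E}U^{(j)},W^{(j)}\rangle-2\zeta_j^2 .
$$

The middle term converts $\imath_1$ into $\hat\imath_1$, and (24) follows.

The same argument for the early decoder gives

$$
\log M_1\le\hat\imath_0+r'+\mathcal O_P((d+1)\log n).
$$

Here $r'$ is the logarithm of the ratio of the segment-1 marginals of $f_{N_2}$ and $\gamma_{N_2}$, evaluated at $W^{(1)}+Z_2^{(1)}$. Since $\gamma_{N_2}$ is a product density, $\mathbb Ee^{r'-r_{N_2}}=1$. Thus $r'\le r_{N_2}+\log n$ with probability at least $1-1/n$. Adding (25) proves (26).

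We choose $\mathcal E$ from the matrix $K=\mathbb E[UU^{\mathsf T}]$. For $\nu\ge1$, let $\mathcal E(\nu)$ be the smallest split subspace containing all eigenvectors of $K$ with eigenvalue above $\nu$. Its dimension is at most $3nP_1/\nu$, and $\mathbb E\langle U,x\rangle^2\le\nu\|x\|^2$ for $x\perp\mathcal E(\nu)$. As $U$ and $W$ are independent, $\mathbb E\xi_j^2=\mathcal O(n\nu)$. By (19),

$$
\hat\imath_l=\mu_l+\mathcal O_P(\sqrt{n\nu})\quad(l=0,1),\qquad\imath_2=\mu_2+\mathcal O_P(\sqrt n).\tag{27}
$$

### D. Parts (i) and (ii)

Take $\mathcal E=\mathcal E(n^{1/3})$, and insert Lemma 4 and (27) into (24)–(26). All remainders are $\mathcal O_P(b_n)$. The probability of correct decoding is bounded away from zero. So, for a large enough constant, there is an outcome at which all three inequalities hold with remainders at most that constant times $b_n$. Its value of $a(W)$ serves as $a_n$ in (12).

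For (ii), use (25) and $\Pr(r_{N_2}<-\log n)\le1/n$ to get

$$
\Pr(\imath_2\ge\log M_2-2\log n)\ge1-\epsilon-o(1).
$$

The variable $\imath_2$ does not involve $U$. The proof of Lemma 2 shows that $(\imath_2-\mu_2)/\sqrt n$ tends to $\mathcal N(0,V_{22})$, and (ii) follows.

### E. Part (iii)

The hypothesis and Lemma 3 give $D=\mathcal O(b_n)$.

*Step 1: a small exceptional subspace.* Apply (24) with $\mathcal E'=\mathcal E(n^{0.3})$. By (22), (27) and $\log M_1\ge\mu_1-\mathcal O(b_n)$, correct decoding implies $\|\Pi_{\mathcal E'}U\|^2\le\mathcal O_P(n^{0.7}\log n)$, outside an event of probability $o(1)$. The codewords with $\|\Pi_{\mathcal E'}U\|^2>n^{3/4}$ therefore contribute $o(1)$ to the probability of correct decoding.

Delete these codewords. A fraction at least $1-\epsilon-o(1)$ remains, and the new code is correct with probability at least $1-\epsilon-o(1)$. Its second-moment matrix satisfies $K'\preceq\mathcal O(1)K$.

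Let $\mathcal E$ be the smallest split subspace containing the eigenvectors of $\Pi_{\mathcal E'}K'\Pi_{\mathcal E'}$ with eigenvalue above $n^{0.3}$. Then $\mathcal E\subset\mathcal E'$. This matrix has trace at most $n^{3/4}$, so $\dim\mathcal E\le3n^{0.45}$. For the new code, $\|\Pi_{\mathcal E}U\|^2\le n^{3/4}$, and for $x\perp\mathcal E$,

$$
\mathbb E\langle U,x\rangle^2\le2\,\mathbb E\langle\Pi_{\mathcal E'}U,x\rangle^2+2\,\mathbb E\langle\Pi_{\mathcal E'^\perp}U,x\rangle^2=\mathcal O(n^{0.3})\|x\|^2 .\tag{28}
$$

*Step 2: fixing $a(W)$.* Apply (24)–(26) to the new code with this $\mathcal E$, and use Lemma 4. Both $(d+1)\log n$ and $\Delta$ are $o(n^{0.46})$. Hence, with probability at least $1-\epsilon-o(1)$,

$$
\begin{aligned}
\log M_1&\le\hat\imath_1+\rho\lfloor a(W)\rfloor+n^{0.46},\\
\log M_2&\le\imath_2-\lfloor a(W)\rfloor+n^{0.46},\\
\log(M_1M_2)&\le\hat\imath_0+\imath_2+n^{0.46}.
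\end{aligned}\tag{29}
$$

Partition user 2's messages into $\mathcal O(n)$ classes according to $\lfloor a(W)\rfloor$. By the selection rule, some class of polynomially small relative size keeps the probability of (29) at least $1-\epsilon-o(1)$. Condition on this class, and let $a_n'$ be its value of $\lfloor a(W)\rfloor$. Lemma 3, applied to the class, shows that the conditional law of $W+Z_2$ has divergence $\mathcal O(b_n)$ from $\gamma_{N_2}$.

*Step 3: the inner products.* Fix real numbers $\alpha_j$, and put $\tilde U=\sum_{j\le2}\alpha_j\Pi_{\mathcal E^\perp}U^{(j)}$, so that $\langle\tilde U,W\rangle=\sum_j\alpha_j\xi_j$. By (F5), we can couple $W+Z_2$ with a vector $H\sim\gamma_{N_2}$, independently of $U$, so that $\mathbb E\|W+Z_2-H\|^2=\mathcal O(b_n)$. By (28),

$$
\mathbb E\langle\tilde U,W+Z_2-H\rangle^2=\mathcal O(n^{0.3}b_n)=o(n).
$$

Also, $\|\Pi_{\mathcal E^\perp}U^{(j)}\|^2/n\to\pi_jA_j$ uniformly over the codewords. Conditioning on $U$ therefore gives

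$$
\mathbb E\,e^{\mathrm i\langle\tilde U,W+Z_2\rangle/\sqrt n}\to\exp\Big[-\tfrac12\sum_j\alpha_j^2\pi_jA_j(S_j+N_2)\Big].
$$

Integrating out $Z_2$ shows that the left side also equals

$$
\mathbb E\,e^{\mathrm i\sum_j\alpha_j\xi_j/\sqrt n}\cdot\exp\Big[-\tfrac12N_2\sum_j\alpha_j^2\pi_jA_j\Big]+o(1).
$$

Dividing, we find that the $\xi_j/\sqrt n$ converge jointly to independent $\mathcal N(0,\pi_jA_jS_j)$ variables. Moreover, $|\langle U^{(j)},W^{(j)}\rangle-\xi_j|\le\|\Pi_{\mathcal E}U\|\|W\|=\mathcal O(n^{7/8})$.

All hypotheses of Lemma 2 now hold. So $(\hat\imath_0-\mu_0,\hat\imath_1-\mu_1,\imath_2-\mu_2)/\sqrt n$ converges to $G$ in distribution, and hence in the Lévy–Prokhorov metric. Applying this to the event (29) gives (13) for some $\eta_n\to0$. $\square$

## References

[1] G. Durisi, T. Koch, and P. Popovski, "Toward massive, ultrareliable, and low-latency wireless communication with short packets," *Proc. IEEE*, vol. 104, no. 9, 2016.

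[2] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[3] E. MolavianJazi and J. N. Laneman, "A second-order achievable rate region for Gaussian multi-access channels via a central limit theorem for functions," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[4] D. Tuninetti, P. Sheldon, B. Smida, and N. Devroye, "On second order rate regions for the static scalar Gaussian broadcast channel," arXiv:2209.15050, 2022.

[5] V. Y. F. Tan, "Second-order asymptotics for the Gaussian multiple-access channel at corner points," arXiv:2608.18231, 2026.

[6] V. Y. F. Tan, "Second-order asymptotics for the scalar Gaussian broadcast channel," arXiv:2611.01583, 2026.

[7] K. Azarian, H. El Gamal, and P. Schniter, "On the achievable diversity-multiplexing tradeoff in half-duplex cooperative channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, 2005.

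[8] P.-H. Lin, S.-C. Lin, P.-W. Chen, M. Mross, and E. A. Jorswieck, "Gaussian broadcast channels under heterogeneous blocklength constraints," arXiv:2109.07767, 2021.

[9] M. Mross, P.-H. Lin, and E. A. Jorswieck, "New inner and outer bounds for Gaussian broadcast channels with heterogeneous blocklength constraints," arXiv:2202.02110, 2022.

[10] M. Qiu, Y.-C. Huang, and J. Yuan, "Downlink transmission under heterogeneous blocklength constraints: Discrete signaling with single-user decoding," arXiv:2301.09303, 2023.

[11] H. Nikbakht, M. Egan, J.-M. Gorce, and H. V. Poor, "Broadcast channels with heterogeneous arrival and decoding deadlines: Second-order achievability," arXiv:2308.14228, 2023.

[12] K. Dong, P.-H. Lin, M. Mross, and E. A. Jorswieck, "Second-order rate analysis of a two-user Gaussian interference channel with heterogeneous blocklength constraints," arXiv:2311.09711, 2023.

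[13] J. Scarlett, V. Y. F. Tan, and G. Durisi, "The dispersion of nearest-neighbor decoding for additive non-Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, 2017.

[14] H. Sato, "On degraded Gaussian two-user channels," *IEEE Trans. Inf. Theory*, vol. 24, no. 5, 1978.

[15] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[16] S. L. Fong and V. Y. F. Tan, "A proof of the strong converse theorem for Gaussian broadcast channels via the Gaussian Poincaré inequality," *IEEE Trans. Inf. Theory*, vol. 63, no. 12, 2017.

[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419, 2015.

[18] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," arXiv:1812.10129, 2018.

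[19] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, 1994. For arbitrary $q$, see M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 7, 2003.

[20] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[21] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[22] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[23] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.
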